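# Near-Optimality of Meta-Reinforcement Learning under the All-task Optimum Comparator: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-reinforcement learning (meta-RL) seeks a policy from which new tasks can be solved with little data. Xu and Zhu bound the expected gap between their adapted policy and each task's own optimum by a meta-training term plus a multiple of the task variance. In this paper, we prove their theorem in about a page, with the same assumptions and constants, for both tabular policies and function approximation. The proof needs no hypergradient formula, smoothness estimate or convergence theorem, because their gradient-domination assumption already bounds the meta-training term at every parameter. Separately, we show what survives when that assumption is imposed only at the iterates.

## 1 Introduction

Optimization-based meta-RL [2] learns a meta-policy and adapts it to each new task by policy optimization. A demanding way to evaluate it is to compare the adapted policy with the optimal policy of each task. The main result of Xu and Zhu [1, Theorems 3 and 4] is such a guarantee for their bilevel algorithm BO-MRL. After $T$ iterations, the average optimality gap is at most $h(K/T+M/\sqrt T)$ plus a multiple of the task variance. Here $h$ comes from a gradient-domination assumption on the meta-objective.

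Most of the proof in [1] concerns the first term. It derives hypergradients by implicit differentiation, bounds their size and smoothness in eleven lemmas, and applies a convergence theorem for stochastic gradient ascent. In contrast, we use only that the meta-objective is bounded. For every parameter, there is then another that is no better and has an arbitrarily small gradient. Applying the assumption there gives the required bound.

**Table 1: Ingredients of the proofs**

| | Hypergradient formulas | Smoothness and convergence | Surrogate error bound |
|---|---|---|---|
| [1, Theorems 3 and 4] | Needed | Three separate analyses | Three lemmas |
| This paper, same theorems | Not needed | Not needed | One lemma |

**Main contribution.** (i) We prove the main result of [1] at full strength (Theorems 1 and 2). Appendix A is the entire proof, and its only outside ingredient is Pinsker's inequality. (ii) The proof shows that the assumption of [1] is very strong: the first term cannot tend to zero unless the meta-objective is constant. We therefore also give a short proof when the assumption holds only at the iterates (Theorem 3). For function approximation, this extension requires a normalization, and we show that it fails without one. (iii) For tabular policies, we reduce the coefficient of the task variance and remove its dependence on state coverage (Remark 1). Parts (ii) and (iii) are not used in (i).

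## 2 Related works

**Optimality of meta-RL.** Paper [3] proves convergence of a MAML-type method to stationary points, and [4] bounds the meta-objective gap at such points. Task-specific optima serve as comparators in [5], under expert supervision, and in [1]. Paper [6] studies near-optimality with safety constraints. We know of no other proof of the theorem of [1].

**Policy improvement bounds.** The performance difference identity is due to Kakade and Langford [7]. Lemma 1 is a two-sided trust-region bound of the kind proved in [8, 9]. Using both sides to compare the adapted policy with the task optimum is the idea of [1], which we keep in Lemma 2.

**Gradient domination.** Lemma 3 rests on Ekeland's principle [10], with the finite-dimensional penalization proof of [11]. Paper [12, Theorem 3.5] uses that principle to show the limits of uniform weak gradient domination in policy optimization. Similarly, [13, Lemma C.78] shows that a bounded smooth function satisfying a global Polyak–Łojasiewicz inequality is constant. Lemma 3 is the same observation for a general monotone $h$. Our contribution is to use it in place of the convergence analysis of [1]. Theorem 3 uses differentiation along lines, as in [14], and the standard stochastic gradient argument of [15].

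## 3 Problem statement

**MDP.** A task $\tau\sim\mathbb P(\Gamma)$ is an MDP $\{\mathcal S,\mathcal A,\gamma,\rho_\tau,P_\tau,r_\tau\}$ with rewards in $[0,r_{\max}]$. Let $H=1/(1-\gamma)$. Sums over a continuous action space denote integrals. For functions $x,y$ on $\mathcal S\times\mathcal A$, write
$$\langle x,y\rangle(s)=\sum_a x(s,a)y(s,a),\qquad \|x\|_*=\sup_s\sum_a|x(s,a)|.$$

**Policy and value function.** A policy $\pi$ has discounted value functions $V^\pi_\tau,Q^\pi_\tau\in[0,Hr_{\max}]$, advantage $A^\pi_\tau=Q^\pi_\tau-V^\pi_\tau$, and return $J_\tau(\pi)=\mathbb E_{\rho_\tau}V^\pi_\tau$. Its visitation distribution is $\nu^\pi_\tau(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s\mid\pi)$.

**Optimality metric.** Let $\pi^*_\tau$ maximize $J_\tau$ over the parametric policies $\pi_\theta$. In the tabular case we also allow limits of such policies, so that a maximizer always exists. For an adaptation rule $\mathcal Alg$, the task-expected optimality gap is
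$$\mathrm{TEOG}(\phi)=\mathbb E_\tau\big[J_\tau(\pi^*_\tau)-J_\tau(\mathcal Alg(\pi_\phi,\lambda,\tau))\big].$$

**Policy distance and task variance.** Define $D^2_{\tau,i}(\pi_\phi,\pi_\theta)=\mathbb E_{s\sim\nu_\tau^{\pi_\phi}}[d_i^2(s)]$, where
$$d_1^2=D_{\rm KL}(\pi_\phi(\cdot|s)\,\|\,\pi_\theta(\cdot|s)),\quad d_2^2=D_{\rm KL}(\pi_\theta(\cdot|s)\,\|\,\pi_\phi(\cdot|s)),\quad d_3^2=\|\theta-\phi\|^2.$$
The task variance $\mathcal Var_i$ is the infimum of $\mathbb E_\tau D^2_{\tau,i}(\pi_\phi,\pi^*_\tau)$ over $\phi$ and over the choices of $\pi^*_\tau$.

## 4 Meta-Reinforcement Learning Framework

This section recalls BO-MRL. As in the analysis of [1], value functions are evaluated exactly.

**Within-task algorithm.** Let $\Pi_1=\Pi_2$ be the set of all policies on a finite state-action space, and let $\Pi_3=\{\pi_\theta:\theta\in\mathbb R^n\}$. The adapted policy is
$$\mathcal Alg^{(i)}(\pi_\phi,\lambda,\tau)\in\operatorname*{argmax}_{p\in\Pi_i}\ \big\{S(p)-\lambda D^2_{\tau,i}(\pi_\phi,p)\big\},\qquad S(p)=\mathbb E_{\nu^{\pi_\phi}_\tau}\langle p,A_\tau^{\pi_\phi}\rangle. \tag{1}$$
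Paper [1] writes $Q$ in place of $A$, which adds a constant to the objective. For $i=1,2$, the problem separates over states.

**Meta-algorithm.** Let $F_\tau(\phi)=J_\tau(\mathcal Alg^{(i)}(\pi_\phi,\lambda,\tau))$, $F=\mathbb E_\tau F_\tau$ and $F^*=\sup F$. Starting from any $\phi_0$, BO-MRL draws independent tasks $\tau_t$ and sets
$$\phi_{t+1}=\phi_t+\alpha\nabla F_{\tau_t}(\phi_t). \tag{2}$$

## 5 Theoretical Results

Section 5.1 lists the assumptions and constants of [1]. Section 5.2 gives the main result, and Section 5.3 gives the extension.

### 5.1 Softmax policy and assumptions

**Softmax policies.** For $i=1,2$, the policy is tabular: $\pi_\theta(\cdot|s)\propto\exp\theta(s,\cdot)$. For $i=3$, it is $\pi_\theta(\cdot|s)\propto\exp f_\theta(s,\cdot)$, with discrete or continuous actions.

**Assumption 1.** $|A_\tau^{\pi_\theta}(s,a)|\le A_{\max}$ for all $\tau,\theta,s,a$.

**Assumption 2.** $\nu_\tau^{\pi_\theta}(s)\ge\epsilon>0$ for all $\tau,\theta,s$.

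**Assumption 3** (for $i=3$)**.** For each $(s,a)$, the map $\theta\mapsto f_\theta(s,a)$ is three times differentiable. The map, its gradient and its Hessian are Lipschitz with constants $L_1$, $L_2$ and $L_3$.

**Assumption 4.** There is a concave non-decreasing $h_i:[0,\infty)\to[0,\infty)$ such that $F^*-F(\phi)\le h_i(\|\nabla F(\phi)\|^2)$ for every $\phi$.

Assumption 4 presupposes that $F$ is differentiable; Appendix B also verifies this. Assumption 2 makes $\mathcal S$ finite and $\epsilon\le1$. Our proof of Theorem 2 uses only $\epsilon\le1$, so it applies to general state spaces as well.

**Constants.** Let $\Lambda=6L_1^2+2L_2$ and $\kappa=(\lambda+2\gamma HL_1^2A_{\max})/(\lambda-\Lambda A_{\max})$. The choices of [1] are as follows.

| $i$ | $\lambda$ | $B_i$ | $C_i$ | $G_i$ |
|---|---|---|---|---|
| 1 | $2HA_{\max}/\epsilon$ | $16H^3r_{\max}/\lambda+24H+12/\lambda$ | $6H$ | $4H^2A_{\max}$ |
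| 2 | $2HA_{\max}/\epsilon$ | $16H^3r_{\max}/\lambda+18H^2$ | $4H$ | $2H^2A_{\max}$ |
| 3 | $\Lambda HA_{\max}/\epsilon$ | $(160L_1^3+56L_1L_2+4L_3)H^3\kappa^2$ | $2L_1H\kappa$ | $L_1H\kappa A_{\max}$ |

With $N_i=B_i+2C_i^2$, set
$$K_i=2N_iH^4r_{\max}^2,\quad M_i=N_iG_iH^4r_{\max},\quad \alpha=\min\Big\{\frac1{r_{\max}(H^2B_i+2\gamma H^3C_i^2)},\ \frac1{G_i\sqrt T}\Big\}.$$
These are finite and positive, as the step size requires. The main proof uses nothing else about $K_i$, $M_i$ or $\alpha$.

### 5.2 Near-optimality under all-task optimum

We need three lemmas. Let $\beta_1=\beta_2=2\gamma HA_{\max}/\epsilon$ and $\beta_3=\gamma HA_{\max}L_1^2$. In each case $\lambda\ge\beta_i$.

**Lemma 1** (Surrogate error)**.** *Under Assumptions 1–3, for all $\tau$, $\phi$ and $p\in\Pi_i$,*
$$\big|(1-\gamma)(J_\tau(p)-J_\tau(\pi_\phi))-S(p)\big|\le\beta_iD^2_{\tau,i}(\pi_\phi,p).$$

**Lemma 2** (Adaptation error)**.** *Under Assumptions 1–3, for all $\tau$, $\phi$ and $p\in\Pi_i$,*
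$$J_\tau(p)-F_\tau(\phi)\le H(\lambda+\beta_i)D^2_{\tau,i}(\pi_\phi,p).$$

**Lemma 3** (Meta-training error)**.** *Under Assumption 4, $F^*-F(\phi)\le h_i(x)$ for every $\phi$ and every $x>0$.*

Together they give Theorems 3 and 4 of [1].

**Theorem 1** (Tabular softmax policy)**.** *Let $i\in\{1,2\}$. Under Assumptions 1, 2 and 4, the iterates of BO-MRL satisfy*
$$\frac1T\sum_{t=1}^T\mathbb E[\mathrm{TEOG}(\phi_t)]\le h_i\Big(\frac{K_i}T+\frac{M_i}{\sqrt T}\Big)+\frac{2(1+\gamma)A_{\max}}{(1-\gamma)^2\epsilon}\,\mathcal Var_i.$$

**Theorem 2** (Softmax policy with function approximation)**.** *Let $i=3$. Under Assumptions 1–4, the iterates of BO-MRL satisfy*
$$\frac1T\sum_{t=1}^T\mathbb E[\mathrm{TEOG}(\phi_t)]\le h_3\Big(\frac{K_3}T+\frac{M_3}{\sqrt T}\Big)+\frac{((6+4\gamma)L_1^2+2L_2)A_{\max}}{(1-\gamma)^2\epsilon}\,\mathcal Var_3.$$

Appendix A proves the lemmas and both theorems. The proof works for any sequence $\phi_t$, so it does not depend on how the hypergradient is computed.

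**Remark 1.** In Theorem 1, the coefficient of $\mathcal Var_i$ can be lowered to $A_{\max}/(1-\gamma)$. Appendix C proves this without Lemmas 1 and 2.

### 5.3 Convergence guarantee

Lemma 3 says that $h_i(x)\ge\sup F-\inf F$ for all $x>0$. To obtain a bound that reflects the benefit of training, one must therefore weaken Assumption 4. A natural choice is to impose it only where the algorithm goes.

**Theorem 3.** *Suppose that Assumptions 1–3 hold, with $L_1\ge1$ if $i=3$. Then the iterates (2) satisfy*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\phi_t)\|^2\le\frac{K_i}T+\frac{M_i}{\sqrt T}. \tag{3}$$
*Moreover, the bounds of Theorems 1 and 2 hold when the inequality in Assumption 4 is required only at $\phi_1,\dots,\phi_T$, almost surely.*

The proof is in Appendix B. Since $L_1$ is only an upper bound, one may always replace it by $\max\{L_1,1\}$ before choosing $\lambda$ and $\alpha$.

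**Remark 2.** For small $L_1$, both conclusions of Theorem 3 can fail (Appendix C). Paper [1, Theorem 2] asserts (3) without a normalization and uses it to prove its Theorem 4. Our proof of Theorem 2 avoids this step and holds for every $L_1>0$.

## 6 Conclusion

The near-optimality theorem for BO-MRL follows from one surrogate inequality and the boundedness of the meta-objective. A convergence analysis is needed only after the gradient-domination assumption is weakened, and then directional derivatives suffice.

# Appendix: Analysis and Proof

We omit the subscript of a fixed task and write $\pi=\pi_\phi$, $A=A_{\max}$ and $r=r_{\max}$. Advantage functions always carry a superscript. Let $P^x(s,s')=\sum_ax(s,a)P(s'|s,a)$.

## A Optimality of one-time policy adaptation

### A.1 Proofs of the lemmas

**Proof of Lemma 1.** Along a trajectory of $p$, the sum $\sum_t\gamma^t\big(r_t+\gamma V^\pi(s_{t+1})-V^\pi(s_t)\big)$ telescopes. Taking expectations gives, for any two policies,
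$$(1-\gamma)(J(p)-J(\pi))=\mathbb E_{\nu^p}\langle p,A^\pi\rangle. \tag{4}$$
The right side differs from $S(p)$ only in having $\nu^p$ in place of $\nu^\pi$.

Put $\delta=\|p-\pi\|_*$. Since $\langle\pi,A^\pi\rangle=0$, we have $|\langle p,A^\pi\rangle|\le A\delta$. The equation $\nu^p=(1-\gamma)\rho+\gamma\nu^pP^p$ and its counterpart for $\pi$ give
$$\nu^p-\nu^\pi=\gamma(\nu^p-\nu^\pi)P^p+\gamma\nu^\pi P^{p-\pi},$$
so $\|\nu^p-\nu^\pi\|_1\le\gamma H\delta$. The error in the lemma is therefore at most $\gamma HA\delta^2$.

For $i=1,2$, Pinsker's inequality $\|u-v\|_1^2\le2D_{\rm KL}(u\|v)$ and Assumption 2 give $\delta^2\le2\max_sd_i^2(s)\le2D_i^2/\epsilon$.

For $i=3$, let $\partial$ be the derivative in a unit direction. Then $\partial\pi_\theta=\pi_\theta(\partial f_\theta-\langle\pi_\theta,\partial f_\theta\rangle)$. Mean absolute deviation is at most standard deviation, so $\|\partial\pi_\theta\|_*\le\sup|\partial f_\theta|\le L_1$. Integrating along a segment gives $\delta^2\le L_1^2D_3^2$. ∎

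**Proof of Lemma 2.** Assume $D_i(\pi,p)<\infty$, and let $\pi'$ be the adapted policy. Apply Lemma 1 with $\lambda\ge\beta_i$, then (1), then Lemma 1 again:
$$\begin{aligned}
(1-\gamma)(J(\pi')-J(\pi))&\ge S(\pi')-\lambda D_i^2(\pi,\pi')\\
&\ge S(p)-\lambda D_i^2(\pi,p)\\
&\ge(1-\gamma)(J(p)-J(\pi))-(\lambda+\beta_i)D_i^2(\pi,p).
\end{aligned}$$
Rearranging gives the claim. ∎

**Proof of Lemma 3.** Since $F\ge0$, the differentiable function
$$\psi\mapsto F(\psi)+\sqrt x\,\Big(\sqrt{1+\|\psi-\phi\|^2}-1\Big)$$
tends to infinity with $\|\psi\|$, so it has a minimizer $\psi$. The added term is nonnegative and vanishes at $\phi$, so $F(\psi)\le F(\phi)$. That term has gradient of norm at most $\sqrt x$, so stationarity gives $\|\nabla F(\psi)\|^2\le x$. Hence
$$F^*-F(\phi)\le F^*-F(\psi)\le h_i(\|\nabla F(\psi)\|^2)\le h_i(x).\qquad∎$$

### A.2 Proof of Theorems 1 and 2

Take $p=\pi^*_\tau$ in Lemma 2, average over tasks, and use $F(\phi)\le F^*$. Taking the infimum over $\phi$ and the choices of $\pi^*_\tau$ gives
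$$\mathbb E_\tau J_\tau(\pi^*_\tau)-F^*\le H(\lambda+\beta_i)\mathcal Var_i.$$
Therefore
$$\mathrm{TEOG}(\phi_t)\le\big(F^*-F(\phi_t)\big)+H(\lambda+\beta_i)\mathcal Var_i. \tag{5}$$
By Lemma 3, the first term is at most $h_i(K_i/T+M_i/\sqrt T)$. For $i=1,2$, we have $H(\lambda+\beta_i)=2(1+\gamma)H^2A/\epsilon$. For $i=3$, since $\epsilon\le1$, we have $H(\lambda+\beta_3)\le((6+\gamma)L_1^2+2L_2)H^2A/\epsilon$, which is at most the stated coefficient. Taking expectations and averaging over $t$ proves both theorems. ∎

## B Proof of convergence (Theorem 3)

This appendix is not used for Theorems 1 and 2. Dots denote derivatives as $\phi$ moves along a line at unit speed. We use $1+\gamma\le H=1+\gamma H$ throughout.

### B.1 Auxiliary results

**Softmax derivatives.** Let $p\propto e^z$ and write $\overline X=X-\langle p,X\rangle$. For any directional derivative $\partial$,
$$\partial p=p\,\overline{\partial z},\qquad \partial(p\overline X)=p\,\overline{Y}\ \text{ with }\ Y=\partial X+\overline X\cdot\overline{\partial z}. \tag{6}$$
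As in Lemma 1, $\|p\overline X\|_*\le\sup|X|$. Hence
$$\|\dot p\|_*\le\sup|\dot z|,\qquad\|\ddot p\|_*\le\sup|\ddot z|+4\sup|\dot z|^2. \tag{7}$$

**Value and visitation derivatives.** Let $p$ be a curve of softmax policies with $\|\dot p\|_*\le b_1$ and $\|\ddot p\|_*\le b_2$. Differentiating the Bellman and visitation equations gives
$$\begin{aligned}
\dot V&=\langle\dot p,A^p\rangle+\gamma P^p\dot V,&\ddot V&=\langle\ddot p,A^p\rangle+2\gamma P^{\dot p}\dot V+\gamma P^p\ddot V,\\
\dot\nu&=\gamma\nu P^{\dot p}+\gamma\dot\nu P^p,&\ddot\nu&=\gamma\nu P^{\ddot p}+2\gamma\dot\nu P^{\dot p}+\gamma\ddot\nu P^p.
\end{aligned}$$
We have $|A^p|\le A_0:=\min\{A,Hr\}$. With $b=b_2+2\gamma Hb_1^2$, it follows that
$$|\dot V|\le HA_0b_1,\quad|\ddot V|\le HA_0b,\quad\|\dot\nu\|_1\le\gamma Hb_1,\quad\|\ddot\nu\|_1\le\gamma Hb. \tag{8}$$
The bounds for $\dot Q$ and $\ddot Q$ are $\gamma$ times those for $\dot V$ and $\ddot V$.

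### B.2 Derivatives of the adapted policy

**Lemma 4.** *Under the hypotheses of Theorem 3, the adapted policy $p$ is twice differentiable in $\phi$, with $\|\dot p\|_*\le G_i/(HA)$ and $\|\ddot p\|_*\le N_i$.*

**Proof.** For $i=1,2$, (7) gives $\|\dot\pi\|_*\le1$ and $\|\ddot\pi\|_*\le4$. Put $q=Q^\pi/\lambda$. Since $\lambda\ge2HA$, (8) gives $|\dot q|\le\gamma/2$ and $|\ddot q|\le2H$.

*Case $i=2$.* The maximizer in (1) is $p\propto e^{\phi+q}$. By (7), $\|\dot p\|_*\le H$ and $\|\ddot p\|_*\le2H+4H^2\le N_2$.

*Case $i=1$.* At each state, $p$ maximizes $\langle p,q\rangle+\langle\pi,\ln p\rangle$. Thus $p>0$ and $\pi=pw$, where $w=\mu(s)-q$. The multiplier $\mu$ solves $\sum_a\pi/(\mu-q)=1$, so it is smooth by the implicit function theorem. By Cauchy–Schwarz,
$$\sum_a\frac pw=\sum_a\frac{p^2}\pi\ge1,\qquad\langle\pi,w\rangle=\sum_a\frac{\pi^2}p\ge1.$$
In particular, $w=\langle\pi,w\rangle-A^\pi/\lambda\ge1/2$. Differentiating $\pi=pw$ gives
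$$\dot pw+p\dot\mu=\dot\pi+p\dot q,\qquad\ddot pw+p\ddot\mu=\ddot\pi+p\ddot q-2\dot p\dot w.$$
Both equations have the form $xw+pm=y$, with $\sum_ax=0$ and $m$ independent of $a$. Dividing by $w$ and summing gives $|m|\sum_ap/w\le2\|y\|_*$. Hence $|m|\le2\|y\|_*$ and $\|x\|_*\le4\|y\|_*$.

The first equation has $\|y\|_*\le1+\gamma/2$, so $\|\dot p\|_*\le4H$ and $|\dot w|\le2+3\gamma/2\le2H$. The second then gives
$$\|\ddot p\|_*\le4(4+2H+16H^2)\le24H+72H^2\le N_1.$$

*Case $i=3$.* The first three derivatives of $\pi_\theta$ in unit directions are bounded in $\|\cdot\|_*$ by
$$L_1,\qquad\ell_2=4L_1^2+L_2,\qquad\ell_3=20L_1^3+12L_1L_2+L_3.$$
To see this, let subscripts on $f$ denote directional derivatives. By (6), $\partial_2\partial_1\pi_\theta=\pi_\theta\overline X$ with $X=f_{12}+\overline{f_1}\cdot\overline{f_2}$, and $|X|\le\ell_2$. Since $|\partial_3\overline{f_j}|\le2L_2+L_1^2$, another use of (6) bounds the third derivative by $L_3+4L_1(2L_2+L_1^2)+4L_1\ell_2=\ell_3$.

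Because $A\ell_2\le\Lambda A\le\lambda$, the objective in (1) is strongly concave. Its maximizer $\theta$ is twice differentiable in $\phi$ by the implicit function theorem. For each fixed unit vector $e$, it satisfies
$$2\lambda e^\top(\theta-\phi)=\sum_s\langle W,\partial_e\pi_\theta\rangle,\qquad W=\nu^\pi(Q^\pi-V_0). \tag{9}$$
Here $V_0$ is $V^\pi$ frozen at the point where we differentiate; it may be subtracted because $\sum_a\partial_e\pi_\theta=0$. At that point, in the norm $\sum_s\sup_a|\cdot|$, (8) gives
$$\|W\|\le A,\qquad\|\dot W\|\le2\gamma HAL_1,\qquad\|\ddot W\|\le H^2A(2\ell_2+6L_1^2).$$
Differentiating (9) once and maximizing over $e$ gives
$$(2\lambda-A\ell_2)\|\dot\theta\|\le2\lambda+2\gamma HAL_1^2.$$
Thus $\|\dot\theta\|\le\kappa$ and $\|\dot p\|_*\le L_1\kappa$. Differentiating twice and using $\kappa\ge1$ gives
$$(2\lambda-A\ell_2)\|\ddot\theta\|\le L_1\|\ddot W\|+2\ell_2\kappa\|\dot W\|+A\ell_3\kappa^2\le H^2A\kappa^2(50L_1^3+18L_1L_2+L_3).$$
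Finally, $L_1\ge1$ gives $2\lambda-A\ell_2\ge\lambda\ge L_1A$ and $\ell_2\le L_1\ell_2$. Therefore
$$\|\ddot p\|_*\le\ell_2\kappa^2+L_1\|\ddot\theta\|\le H^2\kappa^2(54L_1^3+19L_1L_2+L_3)\le N_3.\qquad∎$$

Only the last step used $L_1\ge1$. The derivatives are thus bounded uniformly over tasks for every $L_1>0$, and $F$ is differentiable with $\nabla F=\mathbb E_\tau\nabla F_\tau$.

### B.3 Convergence guarantee

Since $G_i/(HA)\le C_i$ and $2C_i^2\le N_i$, Lemma 4 and (8) give
$$\|\nabla F_\tau\|\le G_i,\qquad|\ddot F_\tau|\le H^2r(1+\gamma H)N_i=H^3rN_i.$$
Taylor's formula and the independence of $\tau_t$ from $\phi_t$ yield
$$\mathbb EF(\phi_{t+1})\ge\mathbb EF(\phi_t)+\alpha\,\mathbb E\|\nabla F(\phi_t)\|^2-\tfrac12\alpha^2H^3rN_iG_i^2.$$
Sum over $t=1,\dots,T$. Using $0\le F\le Hr$ and $G_i\sqrt T\le1/\alpha\le H^3rN_i+G_i\sqrt T$, we obtain
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\phi_t)\|^2\le\frac{H^4r^2N_i}T+\frac{rG_i(H+H^3N_i/2)}{\sqrt T}.$$
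As $N_i\ge2$, this proves (3). For the second claim, bound the first term of (5) by $h_i(\|\nabla F(\phi_t)\|^2)$, average, and apply Jensen's inequality and (3). ∎

## C Proofs of Remarks

**Proof of Remark 1.** Comparing with $\pi$ state by state in (1) shows that the adapted policy $\pi'$ has $\langle\pi',A^\pi\rangle\ge0$. By (4), $J(\pi')\ge J(\pi)$.

Assumptions 1 and 2 and the optimality of $\pi^*$ extend to all tabular policies by continuity. If $p$ is greedy for $A^{\pi^*}$, then (4) gives $\mathbb E_{\nu^p}\max_aA^{\pi^*}\le0$. Each maximum is nonnegative and $\nu^p>0$, so $A^{\pi^*}\le0$. Since $\langle\pi^*,A^{\pi^*}\rangle=0$, this advantage vanishes on the support of $\pi^*(\cdot|s)$.

Let $m_s$ be the mass that $\pi(\cdot|s)$ gives to that support. By (4),
$$J(\pi^*)-J(\pi')\le J(\pi^*)-J(\pi)=-H\,\mathbb E_{\nu^\pi}\langle\pi,A^{\pi^*}\rangle\le HA\,\mathbb E_{\nu^\pi}[1-m_s].$$
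Jensen's inequality gives $d_2^2(s)\ge-\ln m_s\ge1-m_s$, while $d_1^2(s)=\infty$ unless $m_s=1$. So the gap is at most $HA\,D_i^2(\pi,\pi^*)$. Use this bound in place of Lemma 2 in Appendix A.2. ∎

**Proof of Remark 2.** Take one task with one state, two actions with rewards $1$ and $0$, and $\gamma=1/2$. Let $f_\theta=(\cos c\theta,\,0)$ for $\theta\in\mathbb R$. We may take $r=A=\epsilon=1$ and $L_k=c^k$. Then $\mathcal Var_3=0$, $\lambda=16c^2$, $\kappa=9/4$ and $G_3=9c/2$. As $c\to0$, we have $K_3/c^2\to k$ for an absolute constant $k$, and $M_3/c^2\to0$.

Rescaling (1) shows that $F(\phi)=\Psi(c\phi)$ with $\Psi$ independent of $c$. By Appendix B with $c=1$, $\Psi'$ is bounded and continuous. Adaptation fixes the parameters with $\cos c\phi=\pm1$, so $\Psi$ is not constant. Choose $x_0$ with $\sigma=\Psi'(x_0)\ne0$, and let $\Delta=\sup\Psi-\Psi(x_0)>0$.

Fix $T>2k/\sigma^2$ and start at $\phi_0=x_0/c$. Each step changes $c\phi_t$ by $\alpha c^2\Psi'(c\phi_t)=O(c)$. Hence, for all $t\le T$, as $c\to0$,
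$$F^*-F(\phi_t)\to\Delta,\qquad|F'(\phi_t)|^2/c^2\to\sigma^2>k/T.$$
So (3) fails for small $c$.

Now take $h_3(y)=\Delta\big(\tfrac12+y/(c\sigma)^2\big)$. Its values at $|F'(\phi_t)|^2$ tend to $3\Delta/2$, so the inequality of Assumption 4 holds at the iterates for small $c$. The left side of the bound in Theorem 2 tends to $\Delta$, but the right side tends to $\Delta\big(\tfrac12+k/(\sigma^2T)\big)<\Delta$. ∎

## D Limitations

Theorems 1 and 2 inherit Assumption 4 from [1], and under it the bound cannot distinguish trained parameters from untrained ones. Theorem 3 removes this defect, but it still assumes gradient domination along the trajectory. We do not derive that property from the MDP.
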